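\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\begin{frontmatter}

\title{State estimation for excited minimum-phase plants under multiharmonic
disturbance: a short proof by output matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits a theorem of Margun, Bui, Bobtsov and Efimov on estimating
time-varying parameters and a multiharmonic disturbance in finite time, and the
state asymptotically. Measurements are exact, the zero dynamics are stable, and
the regressor is assumed exciting modulo a known space of transients. A
dimension count shows that any copy of the plant which matches the output for
long enough has the true parameters and disturbance, and a convergent state.
This gives an observer with finitely many re-initializations, whose analysis
needs no Riccati equation, Lyapunov function or bound on the signals. The
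original Riccati observer is also shown to converge from every initial state,
for bounded coefficients and a restricted tuning. Two counterexamples show that
the original theorem is false as printed, so that its excitation condition and
its tuning both need correction.
\end{abstract}

\begin{keyword}
adaptive observer \sep disturbance \sep zero dynamics \sep finite-time estimation
\end{keyword}

\end{frontmatter}

\section{Introduction}

A feedback law often needs state variables that no sensor supplies. Their
reconstruction is harder when they are multiplied by unknown time-varying
parameters and the plant is driven by a disturbance of unknown frequencies.
Several families of methods address parts of this problem.

Unknown input observers \cite{chen} remove the uncertain terms from the error
equation. They rest on strong detectability \cite{hautus}: trajectories with the
same output approach each other, whatever their inputs. No model of the input is
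needed. However, a relative degree above one calls for derivatives of the output.

Identification methods reduce estimation to a linear regression, which a Gram
matrix solves in finite time \cite{kreisselmeier,adetola}. The initial state can
be treated as one more parameter. This leads to dead-beat observers with resets
\cite{karafyllis}, parameter estimation-based observers \cite{gpebo,wang} and the
recent algebraic observers of \cite{yi}. Their proofs are short, but they assume
observability of the time-varying system, which state-dependent uncertainty can
destroy. Regressors depending on the output are treated in \cite{pyrkin}.

Optimization-based observers \cite{michalska,yifang} fit a model to the recorded
output. They apply to general nonlinear plants. The fit may be nonconvex, and one
has to prove that it determines the quantities of interest.

Margun, Bui, Bobtsov and Efimov \cite{margun} join the first two methods. Their
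main result, Theorem~3, asserts finite-time recovery of the parameters and the
disturbance and asymptotic recovery of the state. Its proof, the only one we know
of, passes through an unknown input observer with a constrained gain, the
swapping lemma, two rounds of dynamic regressor extension and mixing, a filter
inversion, and a Riccati equation with a Lyapunov function.

We keep two ideas of \cite{margun}: the expression of the state through the
output, and the regression obtained by annihilating the disturbance. The
remaining steps are replaced by one fact, used twice: in a finite-dimensional
space of signals, a signal that vanishes for long enough vanishes forever.
Strong detectability then gives the state. Output fitting, resets and Gram
matrices come from the works above. What we add is that they settle this problem
without observability of the time-varying system, for every relative degree,
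number of harmonics and continuous nonlinearity.

Theorem~3 of \cite{margun} cannot be proved literally, and we depart from it in
two respects. First, it neglects transients, and its excitation condition can
hold when no observer can find the parameters (Example~1). Our estimator carries
the transients, and we require excitation modulo them. For bounded signals this
follows from the original condition. Second, its Riccati observer can fail even
with exact parameters (Example~2). Our main result, Theorem~1, reaches the
estimation goal for any gain by re-initializing the observer finitely often.
Theorem~2 is a supplement that recovers the original state observer, without
re-initialization, for bounded coefficients and a restricted tuning. Stable zero
dynamics are assumed throughout, as in \cite{margun}.

Section~2 states the problem. Section~3 describes the trajectories that share an
output. Section~4 proves the estimation results, and Section~5 gives the
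counterexamples.

\section{Problem Statement}

We study a solution, defined for all $t\ge0$, of
\begin{equation}\label{plant}
\dot x=Ax+B\,[\,u+\alpha(y,t)\,\theta^T(t)x+f(t)\,],\qquad y=Cx .
\end{equation}
Here $x,\theta\in\mathbb R^n$. The scalar output $y$ and the continuous scalar
input $u$ are measured exactly. The triple $(A,B,C)$ is known and has relative
degree $r$, that is, $CA^jB=0$ for $j<r-1$ and $b=CA^{r-1}B\ne0$. Put
\[
G=B/b,\qquad M=A-GCA^r,\qquad p=d/dt .
\]
The assumptions are as follows.
\begin{enumerate}
\item The disturbance is a sum of a known number $q$ of unknown sinusoids. Thus
$c(p)f=0$, where
$c(p)=\prod_{i=1}^q(p^2+\omega_i^2)=\sum_{i=0}^q c_ip^{2i}$ and $c_q=1$.
\item $\theta(t)=He^{\Gamma t}\xi$, with $H,\Gamma$ known and a constant
$\xi\in\mathbb R^\ell$ unknown.
\item The function $\alpha$ is known and continuous. From now on $\alpha$ stands
for the measured signal $\alpha(y(t),t)$.
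\item The matrix $F=M-LC$ is Hurwitz for some $L$.
\end{enumerate}
The first three are Assumptions 1, 4 and 5 of \cite{margun}, and the fourth is
the hypothesis on which its unknown input observer is built. The excitation
condition, Assumption~5 below, is stated once the regressor is defined.

We seek causal estimates with $\hat\theta=\theta$ and $\hat f=f$ after a finite
time, and with $\hat x-x\to0$. The state observer of \cite{margun} has the form
\begin{equation}\label{obs}
\dot{\bar x}=A\bar x+B\,[\,u+\alpha\hat\theta^T\bar x+\hat f\,]+K(t)(y-C\bar x).
\end{equation}

A \emph{candidate} consists of a vector $\hat\xi\in\mathbb R^\ell$, a monic even
polynomial $\hat c$ of degree $2q$, and a solution on a half-line
$[t_0,\infty)$ of the linear system
\begin{equation}\label{cand}
\dot{\hat x}=A\hat x+B\,[\,u+\alpha\hat\theta^T\hat x+\hat f\,],\qquad
\hat c(p)\hat f=0,\qquad \hat\theta=He^{\Gamma t}\hat\xi .
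\end{equation}
It \emph{fits} on an interval of positive length if $C\hat x=y$ there. The plant
itself is a candidate that fits everywhere.

\section{Unknown Input Representation}

In this section we describe all fitting candidates and record the dimension
count. The definition of $r$ gives $CM^j=CA^j$ for $j<r$, and $CM^r=0$. Hence
$CM^jG$ is $1$ for $j=r-1$ and $0$ for every other $j\ge0$. The subspace
\[
Z=\{z:\ CM^jz=0,\ 0\le j<r\}
\]
therefore has dimension $n-r$ and is $M$-invariant. On it $M=F$, so $e^{Mt}z$
decays exponentially for $z\in Z$. These motions are the zero dynamics.

Following \cite[Eq.~(9)]{margun}, introduce
\[
x^\circ(t)=\int_0^te^{M(t-s)}M^rG\,y(s)\,ds+\sum_{j=0}^{r-1}M^{r-1-j}G\,y^{(j)}(t).
\]
Differentiation and the identities above give
\begin{equation}\label{inverse}
\dot x^\circ=Mx^\circ+Gy^{(r)},\qquad CM^jx^\circ=y^{(j)}\quad(j<r).
\end{equation}
Let a candidate fit on an interval. Differentiating $C\hat x=y$ there, we get
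$CA^j\hat x=y^{(j)}$ for $j<r$, and
\begin{equation}\label{top}
u+\alpha\hat\theta^T\hat x+\hat f=(y^{(r)}-CA^r\hat x)/b .
\end{equation}
So $\hat x$ also satisfies \eqref{inverse}, and $\hat x=x^\circ+e^{Mt}z$ for some
$z\in Z$. Define the signals
\[
v=(y^{(r)}-CA^rx^\circ)/b-u,\qquad S=\alpha\,(x^\circ)^THe^{\Gamma t},
\]
and let $\mathcal D$ be the span of the functions
\[
\bigl[\,CA^r/b+\alpha\,(He^{\Gamma t}\eta)^T\,\bigr]e^{Mt}z,
\qquad \eta\in\mathbb R^\ell,\ z\in Z .
\]
This space is finite-dimensional, and it is zero if $r=n$. None of $v$, $S$,
$\mathcal D$ depends on the candidate. Substituting for $\hat x$ in \eqref{top}
proves the following.

\medskip\noindent\textbf{Lemma 1.} \emph{On an interval where a candidate fits,}
\begin{equation}\label{key}
\hat x=x^\circ+e^{Mt}z,\qquad v=S\hat\xi+\hat f+d
\qquad\text{for some } z\in Z,\ d\in\mathcal D .
\end{equation}

\noindent\textbf{Lemma 2.} \emph{For every finite-dimensional space $U$ of
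functions on $[t_0,\infty)$ there is $\tau>t_0$ such that only the zero element
of $U$ vanishes on $[t_0,\tau]$.}

\smallskip\noindent\emph{Proof.} The elements vanishing on $[t_0,T]$ form a
subspace that decreases with $T$. Its dimension is eventually constant. From then
on it equals the intersection of all these subspaces, which is zero.
\hfill$\square$

\section{Estimation of unknown parameters and state vector}

We apply Lemma~2 once for the parameters and the frequencies, and once for the
disturbance and the state.

\subsection{Estimation of unknown parameters}

Fix $\lambda>0$. Consider the filters $W_i=p^{2i}/(p+\lambda)^{r+2q}$,
$0\le i\le q$, at rest at $t=0$, and the finite-dimensional spaces of transients
\[
\mathcal E=\operatorname{span}\{t^je^{-\lambda t}:0\le j<r+2q\},\qquad
\mathcal T=\mathcal E+\sum_{i=0}^qW_i\mathcal D .
\]
Integration by parts gives, for $g\in C^j$ and $2i+j\le r+2q$,
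\begin{equation}\label{parts}
W_i[g^{(j)}]-(p^jW_i)[g]\in\mathcal E .
\end{equation}
In particular $\sum_i\hat c_iW_i\hat f\in\mathcal E$, because
$\hat c(p)\hat f=0$. For a candidate that fits on $[0,T]$, apply
$\sum_i\hat c_iW_i$ to the second identity in \eqref{key}. On $[0,T]$ we obtain
\begin{equation}\label{reg}
W_qv=m^T\hat\kappa+\varepsilon,\qquad \varepsilon\in\mathcal T,
\end{equation}
where
\begin{align*}
m^T&=[\,W_qS,\ -W_0v,\dots,-W_{q-1}v,\ W_0S,\dots,W_{q-1}S\,],\\
\hat\kappa&=[\,\hat\xi;\ \hat c_0;\dots;\hat c_{q-1};\
\hat c_0\hat\xi;\dots;\hat c_{q-1}\hat\xi\,].
\end{align*}
The plant satisfies \eqref{reg} for all $t\ge0$, with the true vector $\kappa$.
The next assumption takes the place of the two excitation conditions in
Propositions 1 and 2 of \cite{margun}.

\medskip\noindent\textbf{Assumption 5.} (i) The only constant vector $a$ with
$m^Ta\in\mathcal T$ is $a=0$. (ii) No nonzero solution of $c(p)g=0$ agrees on a
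half-line with an element of $\mathcal D$. (Part (ii) is automatic if $r=n$.)

\medskip
Regard \eqref{reg} as a linear equation for a free vector $\hat\kappa$ and for
$\varepsilon\in\mathcal T$. Subtracting the true solution from any other gives a
function $m^T(\hat\kappa-\kappa)+\tilde\varepsilon$, with
$\tilde\varepsilon\in\mathcal T$, that vanishes on $[0,T]$. Apply Lemma~2 to the
span of $\mathcal T$ and the entries of $m$. For large $T$ the function vanishes
identically, and Assumption~5(i) gives $\hat\kappa=\kappa$.

\medskip\noindent\textbf{Proposition 1.} \emph{Under Assumptions 1--5 there is
$\tau_1$ such that every solution of \eqref{reg} on $[0,T]$, $T\ge\tau_1$, has
$\hat\kappa=\kappa$. In particular, a candidate that fits on $[0,\tau_1]$ has
$\hat\xi=\xi$ and $\hat c=c$.}

\medskip
Now fix $t_0\ge0$ and consider the candidates on $[t_0,\infty)$ with
$\hat\xi=\xi$ and $\hat c=c$. Their errors $\tilde x=\hat x-x$ and
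$\tilde f=\hat f-f$ solve
\[
\dot{\tilde x}=(A+\alpha B\theta^T)\tilde x+B\tilde f,\qquad c(p)\tilde f=0 .
\]
The signals $C\tilde x$ thus form a space of dimension at most $n+2q$. By
Lemma~2 there is $\tau_2$ such that a fit on $[t_0,\tau_2]$ is a fit on
$[t_0,\infty)$. For such a candidate, subtract from \eqref{key} the same
identities for the plant. On $[t_0,\infty)$ this gives $\tilde x=e^{Mt}z$ with
$z\in Z$, and $\tilde f$ agrees with an element of $\mathcal D$. By
Assumption~5(ii), $\tilde f=0$.

\medskip\noindent\textbf{Proposition 2.} \emph{Under Assumptions 1--5, for each
$t_0\ge0$ there is $\tau_2>t_0$ with the following property. If a candidate with
$\hat\xi=\xi$ and $\hat c=c$ fits on $[t_0,\tau_2]$, then for some $z\in Z$}
\[
C\hat x=y,\qquad \hat f=f,\qquad \hat x-x=e^{Mt}z\qquad(t\ge t_0).
\]

\noindent\textbf{Remark 1.} For $q=1$, equal filter poles and zero initial filter
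states, $m$ is a constant multiple of the regressor of \cite{margun}. The
condition imposed there is $\Delta\notin L_2$, where
\[
\Delta=\det\Phi,\qquad \dot\Phi=-h\Phi+mm^T,\qquad \Phi(0)=0,\quad h>0,
\]
and the terms $d$ and $\varepsilon$ are taken to be zero. With that convention,
$\mathcal D=\mathcal T=\{0\}$, Assumption~5 says only that $\Delta\not\equiv0$,
which is weaker. With the transients kept, $\Delta\notin L_2$ still implies
Assumption~5 whenever $m$ and $\alpha He^{\Gamma t}$ are bounded. Indeed, the
elements of $\mathcal D$ and $\mathcal T$ then decay exponentially. This gives
(ii), since the roots of $c$ are imaginary. If $m^Ta\in\mathcal T$ with $|a|=1$,
then $0\le\Delta\le\mathrm{const}\cdot a^T\Phi a$ decays exponentially. This
gives (i).

\subsection{State estimation}

The observer runs a candidate and reports its $\hat\theta,\hat f,\hat x$ (zero
until the first candidate is chosen). At each integer time $T>t_0$ it keeps the
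candidate if it fits on $[t_0,T]$, and otherwise takes one that does. One always
exists, namely the plant. There are two ways to make the choice.

\emph{Direct version.} Take $t_0=0$ and any minimizer of
$\int_0^T(y-C\hat x)^2dt$ over the finitely many numbers that specify a
candidate. The minimum is zero. Only $u$ and $y$ are used, but the problem is in
general nonconvex.

\emph{Linear version.} Let $t_0$ be the first positive integer for which all
solutions of \eqref{reg} on $[0,t_0]$ share the same $\hat\kappa$. It exists by
Proposition~1, and the shared value is $\kappa$. From then on use only candidates
with $\hat\xi=\xi$ and $\hat c=c$. Their output is affine in the state of
\eqref{cand} at $t_0$, so fitting is again a linear problem. Both problems are
consistent equations $g=\psi^Ta$ for a constant vector $a$. They are equivalent
to $(\int\psi\psi^T)\,a=\int\psi g$, so only running integrals are stored.

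In either version, let $\tau$ be an integer with $\tau\ge\max(\tau_1,\tau_2)$.
The candidate held after the update at $\tau$ has the true $\xi$ and $c$ by
Proposition~1. By Proposition~2 it fits forever, so it is never replaced, and the
correction term in \eqref{obs} vanishes along it. This completes the proof of the
main result.

\medskip\noindent\textbf{Theorem 1.} \emph{Under Assumptions 1--5, either version
of the observer is re-initialized finitely often, and there are $\tau<\infty$ and
$z\in Z$ such that}
\[
\hat\theta(t)=\theta(t),\qquad \hat f(t)=f(t),\qquad \hat x(t)-x(t)=e^{Mt}z
\qquad(t\ge\tau).
\]
\emph{Thus the state error decays exponentially, and it is zero for $t\ge\tau$ if
$r=n$. On $[\tau,\infty)$ the estimate $\hat x$ solves \eqref{obs} for every
gain $K$.}

\medskip\noindent\textbf{Remark 2.} The signals in \eqref{reg} matter only modulo
$\mathcal E$, so \eqref{parts} removes the output derivatives from $W_iv$. If
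$\alpha$ depends only on $t$ and is of class $C^{r-1}$, the product rule writes
each term $g\,y^{(j)}$ of $S$ as a sum of derivatives of known multiples of $y$.
Then \eqref{parts} removes them from $W_iS$ too. The same holds if $r\le2$ and
$\alpha$ depends only on $y$, since
$\alpha(y)\dot y=\frac{d}{dt}\int_0^y\alpha$. These cases include those computed
in \cite{margun}. For other $\alpha$ the linear version may need
$\dot y,\dots,y^{(r-1)}$. The direct version never does.

\subsection{The Riccati gain with an arbitrary initial state}

This subsection is not needed for Theorem~1. It treats the gain of
\cite{margun}, namely $K=NC^T$ with $N(0)=N^T(0)>0$ and
\begin{gather}
\dot N=2\gamma N+AN+NA^T-2NC^TCN+\mu BB^T,\label{ric}\\
k>0,\qquad \gamma\ge\alpha^2/k,\qquad \mu\ge1+k\hat\theta^TN\hat\theta,\label{tune}
\end{gather}
where $\gamma$ and $\mu$ are positive and piecewise continuous. We require in
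addition, for some constants $\bar\gamma$ and $\bar\mu$,
\begin{equation}\label{extra}
\int_0^\infty\!\gamma\,dt=\infty,\quad \gamma\le\bar\gamma,\quad
(M+\bar\gamma I)|_Z\ \text{Hurwitz},\quad \mu\le\bar\mu(1+|N|).
\end{equation}
If $\alpha$ and $\theta$ are bounded, these conditions are met by a small
constant $\gamma$, a large $k$, and $\mu=1+k\hat\theta^TN\hat\theta$.

Equation \eqref{ric} reads $\dot N=A_1N+NA_1^T+\mu BB^T$ with
$A_1=A+\gamma I-KC$, so $N$ stays positive definite. For $t\ge\tau$ put
$e=\bar x-x$, $V=e^TN^{-1}e$ and $\beta=B^TN^{-1}e$. Then
$\dot e=(A+\alpha B\theta^T-KC)e$ and $(\theta^Te)^2\le(\theta^TN\theta)V$. As in
\cite{margun},
\[
\dot V=-2\gamma V-\mu\beta^2+2\alpha\beta\,\theta^Te
\le-2\gamma V+\alpha^2(\theta^Te)^2/\mu\le-\gamma V .
\]
Since $|e|^2\le|N|V$, it remains to bound $N$, a step absent from \cite{margun}.
We use comparison with a fixed gain \cite{wonham}, taken large as in loop
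transfer recovery \cite{doyle}.

For $\rho>\bar\gamma$ let $L_\rho=(A+\rho I)^rG$ and $A_\rho=A-L_\rho C$. The
definition of $r$ gives
\[
(A_\rho+\rho I)^jB=(A+\rho I)^jB\quad(j<r),\qquad (A_\rho+\rho I)^rB=0 .
\]
So $R=\operatorname{span}\{A^jB:j<r\}$ is $A_\rho$-invariant, with the single
eigenvalue $-\rho$. The matrix $(CA^{i+j}B)_{0\le i,j<r}$ is nonsingular, so
$\mathbb R^n=R\oplus Z$. For $z\in Z$ we have $A_\rho z-Mz\in R$, so the other
eigenvalues are those of $M|_Z$. Hence $E(t)=e^{(A_\rho+\bar\gamma I)t}$ decays
exponentially. Moreover,
\[
E(t)B=e^{-(\rho-\bar\gamma)t}\sum_{j<r}\frac{t^j}{j!}(A+\rho I)^jB,\qquad
\int_0^\infty|EB|^2dt=O(1/\rho).
\]
Fix $\rho$ so that this integral is at most $1/(2\bar\mu)$. Expanding
$(K-L_\rho/2)(K-L_\rho/2)^T\ge0$ in \eqref{ric} gives
\[
\dot N\le(A_\rho+\bar\gamma I)N+N(A_\rho+\bar\gamma I)^T
+\tfrac12L_\rho L_\rho^T+\mu BB^T .
\]
By variation of constants,
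$|N(t)|\le\mathrm{const}+\frac12\max_{s\le t}|N(s)|$. Thus $N$ exists for all
time and is bounded, and $e\to0$.

\medskip\noindent\textbf{Theorem 2.} \emph{Let Assumptions 1--5 hold, and let
$\alpha$ and $\theta$ be bounded. Feed \eqref{obs} with the estimates
$\hat\theta,\hat f$ of Theorem~1, and use the gain \eqref{ric}--\eqref{extra}.
Then $\bar x-x\to0$ from every initial state.}

\section{Examples}

Both examples have $r=q=1$ and $u=0$. They satisfy all the hypotheses of
\cite{margun}, including its gain constraint $L+F^rG=0$. Its second excitation
condition concerns the regressor $[\sin t,\cos t]$ and holds in both.

\medskip\noindent\textbf{Example 1} (the condition $\Delta\notin L_2$ is not
sufficient). Take $A=0$, $B=C=\alpha=\lambda=1$, $H=[1,1]$ and
$\Gamma=\operatorname{diag}(0,1)$. For every real $a$, the choice
\[
\xi=[a;0],\qquad f=\cos t-a\sin t,\qquad x(0)=0
\]
gives $y=\sin t$. No observer can therefore recover $\theta=a$.

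Here $v=\cos t$, $S=[\sin t,\ e^t\sin t]$ and $(W_0+W_1)\sin t=t^2e^{-t}/2$.
After a constant invertible change of coordinates, the entries of $m$ are
\[
\sin t+o(1),\quad \cos t+o(1),\quad t^2e^{-t},\quad
e^t\sin t+o(1),\quad e^t\cos t+o(1).
\]
Evaluate them at $t+s$, $s\in[-1,0]$, rotate each sine and cosine pair by $t$,
and divide by $1,1,t^2e^{-t},e^t,e^t$. As $t\to\infty$ they tend uniformly to the
independent functions $\sin s$, $\cos s$, $e^{-s}$, $e^s\sin s$, $e^s\cos s$.
Since $\Phi(t)\ge e^{-h}\int_{t-1}^tmm^T$, the determinant $\Delta$ eventually
exceeds a positive multiple of $t^4e^{2t}$. So $\Delta\notin L_2$.

\medskip\noindent\textbf{Example 2} (the tuning \eqref{tune} is not sufficient).
Take
\[
A=\begin{bmatrix}2&1\\0&-1\end{bmatrix},\qquad
B=C^T=x(0)=\begin{bmatrix}1\\0\end{bmatrix},\qquad
\theta=H=\begin{bmatrix}1\\1\end{bmatrix},
\]
with $\Gamma=0$, $\alpha=-2$ and $f=\cos t$. Then
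$M=\operatorname{diag}(0,-1)$, $y=1+\sin t$, $S=-2y$ and $v=\dot y-2y$. The
steady-state entries of $m$ span $1,\sin t,\cos t$. Hence $\Delta\notin L_2$, and
Assumption~5 holds by Remark~1.

Give the observer the exact $\theta$ and $f$, and choose $k=1/2$ and $\gamma=8$.
Equation \eqref{ric} is solved by
\[
N=\begin{bmatrix}n_1&n_1\\n_1&n_2\end{bmatrix},\qquad \mu=n_2-5n_1,\qquad
\begin{aligned}
\dot n_1&=17n_1+n_2-2n_1^2,\\
\dot n_2&=14n_2-2n_1^2,
\end{aligned}
\]
with $n_1(0)=1$ and $n_2(0)=400$. The region $0<n_1\le\sqrt{n_2}$, $n_2\ge400$ is
invariant and the solution is global. Indeed, $12n_2\le\dot n_2\le14n_2$ there,
while $\dot n_1>0$ at $n_1=0$ and $\dot n_1<0$ at $n_1=\sqrt{n_2}$. In this
region $N>0$ and
\[
\mu-1-k\theta^TN\theta=(n_2-13n_1-2)/2>0,
\]
so \eqref{tune} holds. But both rows of $A+\alpha B\theta^T-KC$ equal
$[-n_1,-1]$. The difference $e_1-e_2$ is therefore constant, and the error does
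not tend to zero if $e_1(0)\ne e_2(0)$.

\section{Conclusion}

For plants with stable zero dynamics and excitation modulo transients, the
estimation goal of \cite{margun} follows from one identity for trajectories with
a common output and a dimension count. The observer so obtained is re-initialized
finitely often. The original Riccati observer converges without re-initialization
for bounded coefficients and the tuning \eqref{extra}. All results assume exact
measurements. The argument gives no a priori bound on the estimation time, and
the effect of noise remains to be studied.

\end{document}
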